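# The Cost of One More Nine in Stochastic Bin Packing of Bernoulli Items with Rare Overflows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cloud provider that promises fewer overloads has to run more machines. We ask how many more. Tasks are independent scaled Bernoulli items of size at most 1, and the allowed overflow probability of a unit bin drops from $\alpha\le 1/2$ to $\beta$. For every $\beta$ below an absolute constant, we determine exactly the largest factor by which the optimal number of bins can grow. Let $N$ be the largest $n$ with $\mathbb P(\mathrm{Bin}(n,\sqrt\beta)\ge2)<\alpha$. The factor is 2 if $\alpha\le2\beta-\beta^2$, and $\max(3,N)$ otherwise. In particular, for sufficiently small $\alpha$, one more nine of reliability costs a factor of exactly 5 in the worst case, and two more nines cost 14. For arbitrary independent items in $[0,1]$ we find the exact factor for all $\beta<\alpha$; the corresponding costs are 20 and 200. For Bernoulli items of size at most $1/k$, $k\ge2$, the factor is asymptotic to a ratio of two Poisson rates as $\alpha/\beta\to\infty$.

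## 1 Introduction

Stochastic Bin Packing (SBP) [9] models the allocation of tasks with uncertain demands to machines. Items are random variables, and each bin may overflow with probability at most $\alpha$. Kanas and Rzadca [8] study SBP with scaled Bernoulli items, which represent tasks that alternate between work and idleness. They read $\alpha$ as a Service Level Objective (SLO), quoted in nines, and examine how the approximation ratios of algorithms depend on it.

The optimum depends on $\alpha$ as well. A provider who moves from an SLO of 99.9% to 99.99% needs new machines even with a perfect scheduler. We therefore ask: *by what factor can one more nine increase the optimal number of bins?*

A small example gives a first answer. Take five items, each of which fills a whole bin with probability slightly above $\sqrt\beta$. Together they overflow with probability below $10\beta$, yet no two can share a bin at level $\beta$. So a nine can cost a factor of 5. Instances that mix many sizes and probabilities might be worse, and for a small tightening of the SLO they are indeed worse than examples of this kind. We show that, when overflows are rare, this happens only in a short range that we identify exactly.

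**Our results**, for independent items and $0<\beta<\alpha\le1/2$, are as follows.

- For Bernoulli items and $\beta\le\beta_0$, where $\beta_0>0$ is an absolute constant, we find the exact worst-case ratio of the optima at levels $\beta$ and $\alpha$ (Section 6, Theorem 2). It grows as $\sqrt{\alpha/\beta}$.
- For arbitrary distributions on $[0,1]$, the ratio is exactly $\lceil 2\ln(1-\alpha)/\ln(1-\beta)\rceil-1$, which grows as $\alpha/\beta$ (Section 5, Theorem 1).
- For Bernoulli items of size at most $1/k$, $k\ge2$, we find the leading term of the ratio as $\alpha/\beta\to\infty$. It has order $(\alpha/\beta)^{1/(k+1)}$ (Section 7, Theorem 3).

These statements concern optimal packings, and we make no claims about running time. We do not compute $\beta_0$; our proof would give a very small value. For every $\alpha\le0.1$ we prove that the cost of a nine for Bernoulli items is between 5 and 11. We know of no earlier work that determines this ratio.

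## 2 Related work

Kleinberg, Rabani and Tardos [9] introduced SBP. For Bernoulli items they give an $O\big(\sqrt{\log\alpha^{-1}/\log\log\alpha^{-1}}\big)$-approximation, and an $O(1/\epsilon)$-approximation when the overflow probability is relaxed to $\alpha^{1-\epsilon}$. Goel and Indyk [5] give approximation schemes for relaxed versions of the problem. Li and Yuan [10] use at most the optimal number of bins, with capacity $1+\epsilon$ and overflow probability $\alpha+\epsilon$. For constant $\alpha$, they then restore the overflow probability to $\alpha$ at a factor of 3, keeping the enlarged capacity. This is the closest earlier trade between reliability and the number of bins that we know.

Our problem is also a probabilistic form of *judicious partitioning*. Bollobás and Scott [1] proved that a graph with $m$ edges has a partition into $r$ classes, each spanning at most $m/\binom{r+1}2$ edges. We use a stability version of their theorem for weighted graphs.

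**Comparison with Kanas and Rzadca [8].** Their algorithm RPAP has approximation ratio $O(\alpha^{-1/2})$. Comparing two optima through the analysis of [8] or [9] loses its approximation factor, which is unbounded as $\alpha\to0$ even when $\alpha/\beta=10$. We borrow from [8] the Poisson majorization, the subgroups of sizes $(\frac1{k+1},\frac1k]$, and the special treatment of items that are often active. RPAP gives each group its own bins. For an exact result, we have to let the groups share bins.

## 3 Problem formulation and notation

Items are independent random variables $X_i$ with values in $[0,1]$. Unless stated otherwise they are *Bernoulli*, $X_i\sim\mathrm{Ber}(p_i,s_i)$: with probability $p_i$ the item is *active* and equals its *size* $s_i\in(0,1]$, and otherwise it equals 0. For a finite set $A$ of items, let
$$S(A)=\sum_{i\in A}X_i,\qquad q(A)=\mathbb P(S(A)>1),\qquad p(A)=\sum_{i\in A}p_i .$$
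We call $p(A)$ the *mass* of $A$, and write $A+i$ and $A-i$ for adding and removing an element. A set is *$\beta$-viable* if $q(A)\le\beta$. Two items *conflict* if together they are not $\beta$-viable. The least number of $\beta$-viable sets that partition $V$ is $OPT_\beta(V)$.

Throughout, $0<\beta<\alpha\le1/2$. The *cost of tightening* is
$$R(\alpha,\beta)=\sup_{V\ne\emptyset}\frac{OPT_\beta(V)}{OPT_\alpha(V)},$$
taken over Bernoulli instances. We write $R_k$ when sizes are at most $1/k$, and $R^*$ when arbitrary distributions on $[0,1]$ are allowed. The bins of a packing can be split one at a time, so each cost equals the supremum of $OPT_\beta(V)$ over $\alpha$-viable sets $V$.

We put
$$\rho=\sqrt\beta,\qquad a_n=\mathbb P(\mathrm{Bin}(n,\rho)\ge2),\qquad N=\max\{n:a_n<\alpha\},\qquad L=\frac{\ln(1-\alpha)}{\ln(1-\beta)} .$$
As $a_2=\beta$, we have $N\ge2$.

Define $\lambda_k(\alpha)$ by $\mathbb P(\mathrm{Poi}(\lambda_k(\alpha))>k)=\alpha$. This is the rate that RPAP allows in a bin of its $k$-th subgroup. For $\alpha\le1/2$, the number $\lambda=\lambda_k(\alpha)$ is $O_k(1)$ and satisfies
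$$e^{-\lambda}\lambda^{k+1}\le(k+1)!\,\alpha\le\lambda^{k+1}.\tag{1}$$
In particular, $\lambda_k(\alpha)=\Theta_k(\alpha^{1/(k+1)})$.

## 4 Lower bounds

**Lemma 1.** *$R(\alpha,\beta)\ge N$. If $\alpha>2\beta-\beta^2$, then also $R(\alpha,\beta)\ge3$.*

*Proof.* Take $N$ items $\mathrm{Ber}(p,1)$ with $p$ slightly above $\rho$. They form an $\alpha$-viable set, and any two conflict.

For the second claim, choose $\beta'>\beta$ with $2\beta'-\beta'^2<\alpha$. Let $z$ be the point at which the standard normal tail equals $\beta'$. Take one item $\mathrm{Ber}(\beta',1)$ and $n$ small items $\mathrm{Ber}\big(\frac12,\frac2{n+z\sqrt n}\big)$. By the Central Limit Theorem, the overflow probability of the small items tends to $\beta'$. So the whole set is $\alpha$-viable for large $n$.

If the large item shares a $\beta$-viable bin with $m$ small ones, then $\beta'(1-2^{-m})\le\beta$. This bounds $m$ independently of $n$. The overflow probability of the other $n-m$ items still tends to $\beta'$, so they need two more bins. ∎

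The first instance can be replicated, so the bound $N$ persists for arbitrarily large optima. Unequal probabilities do not improve it:

**Lemma 2.** *If $A$ consists of $n\ge2$ pairwise conflicting items, then $q(A)>a_n$.*

*Proof.* Any two items satisfy $s_i+s_j>1$ and $p_ip_j>\beta$. Let $p_1,p_2$ be the two smallest probabilities, and let $W$ count the active items among the others. Then
$$q(A)=\mathbb P(W\ge2)+\mathbb P(W=1)(p_1+p_2-p_1p_2)+\mathbb P(W=0)\,p_1p_2 .$$
Replacing both $p_1$ and $p_2$ by $\sqrt{p_1p_2}$ does not increase this expression. After that, all $n$ probabilities exceed $\rho$. ∎

## 5 Splitting procedures

This section gives bounds that hold for all $\beta$. Section 6 combines them into the exact result.

### 5.1 Merging and Next Fit

**Theorem 1.** *For independent items with arbitrary distributions on $[0,1]$, $R^*(\alpha,\beta)=\lceil2L\rceil-1$.*

*Proof.* We use the following case of Finner's inequality [3]. If $Y_1,\dots,Y_m$ are independent and each event $E_{ab}$ depends only on $(Y_a,Y_b)$, then
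$$\mathbb P\Big(\bigcap_{a<b}E_{ab}\Big)\le\prod_{a<b}\mathbb P(E_{ab})^{1/(m-1)}.$$

Put each item of an $\alpha$-viable set in its own bin. Suppose that there are currently $m\ge2L$ bins, with loads $Y_1,\dots,Y_m$, and let $E_{ab}=\{Y_a+Y_b\le1\}$. The left side is at least $1-\alpha$, so some pair has $\mathbb P(E_{ab})\ge(1-\alpha)^{2/m}\ge1-\beta$. Merge these two bins, and repeat until $m<2L$.

For the lower bound, take $n=\lceil2L\rceil-1\ge2$ items, each equal to $1/n$ with probability $(1-\alpha)^{1/n}$ and to 1 otherwise. Together they overflow with probability $\alpha$. Any two overflow with probability $1-(1-\alpha)^{2/n}>\beta$. ∎

For Bernoulli items, sorting saves about half of these bins.

**Lemma 3.** *$R(\alpha,\beta)\le\lceil L\rceil$.*

*Proof.* Let $A$, $\{i\}$ and $B$ be disjoint, with all sizes in $A$ at least $s_i$. Put $f_0=\mathbb P(S(A)\le1)$ and $f_1=\mathbb P(S(A)\le1-s_i)$, and define $g_0,g_1$ likewise for $B$. If $S(A)>1-s_i$, then $A$ has an active item, so $S(A)\ge s_i$. Hence $A\cup B$ overflows whenever both loads exceed $1-s_i$. It follows that
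$$\begin{aligned}1-q(A\cup B+i)&\le p_if_1g_1+(1-p_i)\big(f_0g_0-(f_0-f_1)(g_0-g_1)\big)\\&\le p_if_1g_1+(1-p_i)\big(f_0g_0-p_i(f_0-f_1)(g_0-g_1)\big)\\&=(1-q(A+i))\,(1-q(B+i)).\end{aligned}$$

Pack an $\alpha$-viable set by Next Fit at level $\beta$, in order of non-increasing size, and suppose that $m\ge2$ bins are used. Apply the inequality to each closed bin $A$ in turn, with $i$ the item that did not fit and $B$ the later items. This gives $1-\alpha<(1-\beta)^{m-1}$, that is, $m-1<L$. ∎

### 5.2 Items of bounded size

The first part of the next lemma is the majorization from [8]. The second is an approximate converse.

**Lemma 4.** *Let $W$ be the number of active items in $A$, and let $k\ge1$.*

*(a) If all $p_i<1$, then $\mathbb P(W>k)\le\mathbb P\big(\mathrm{Poi}(\sum_{i\in A}\ln\frac1{1-p_i})>k\big)$.*

*(b) If all $p_i\le\mu$ and $\mathbb P(W>k)\le\alpha$, then $p(A)\le\lambda_k(\alpha)+k\mu$.*

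*Proof.* For (a), a Poisson variable with mean $\ln\frac1{1-p_i}$ is positive with probability $p_i$.

For (b), tile $[0,p(A))$ by intervals of lengths $p_i$, and run a Poisson process of rate 1. The intervals are hit independently, with probabilities at most $p_i$. Take the first arrival; then, $k$ times, wait for time $\mu$ and take the next arrival. The last of these occurs at time $k\mu+\Gamma$, where $\Gamma$ is a sum of $k+1$ independent unit exponentials. If this time is below $p(A)$, then $k+1$ different intervals are hit. Thus $\mathbb P(\Gamma<p(A)-k\mu)\le\alpha$, which is the claim. ∎

Applying the lemma to $a_N<\alpha\le a_{N+1}$ gives
$$(N-1)\rho\le\lambda_1(\alpha)\le(N+1)\ln\tfrac1{1-\rho}.\tag{2}$$

We also need two tail bounds, based on the stopping argument of Hoffmann-Jørgensen [7] (proof in the appendix).

**Lemma 5.** *Let $Z$ be a finite sum of independent variables in $[0,s]$, let $u\ge0$, and put $\gamma=\mathbb P(Z>u)$. Then $\mathbb P(Z>j(u+s))\le\gamma^j$ for integers $j\ge1$, and $\mathbb P(Z>\frac32u+2s)\le2\gamma^{3/2}$.*

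**Lemma 6.** *Let all sizes in $V$ lie in $(\frac1{k+1},\frac1k]$.*

*(a) If $k\ge2$ and $q(V)\le\alpha$, then $OPT_\beta(V)\le\lambda_k(\alpha)/\lambda_k(\beta)+O_k(1)$.*

*(b) If $k=1$ and all $p_i\le\rho$, then $OPT_\beta(V)\le p(V)/(1.15\rho)+1$.*

*Proof.* A bin overflows exactly when more than $k$ of its items are active. So $q(A)\le e_{k+1}(A)$, the elementary symmetric polynomial of degree $k+1$ in the probabilities. Run Next Fit in order of non-increasing probability, keeping $e_{k+1}\le\beta$.

Suppose that a bin $A$ of mass $P$ rejects an item $i$. Every item of $A+i$ has probability at least $p_i$. Summing over ordered tuples of distinct items, we get
$$(k+1)!\,\beta<(k+1)!\,e_{k+1}(A+i)\le\prod_{j=0}^k(P+p_i-jp_i).$$

In case (b), $A$ has at least two items, so $p_i\le P/2$. Then $2\beta<\frac32P^2$, and $P>1.15\rho$.

In case (a), the product is at most $P^{k+1}$, because $(P+p_i)(P-p_i)\le P^2$. So each of the $m$ closed bins has mass above $\mu=((k+1)!\,\beta)^{1/(k+1)}$. Lower the probabilities until each has mass exactly $\mu$. Lemma 4(b) gives $m\le\lambda_k(\alpha)/\mu+k$. Finally, $1/\mu=1/\lambda_k(\beta)+O_k(1)$ by (1). ∎

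**Lemma 7.** *If $k\ge2$, all sizes in $V$ are at most $1/k$, and $q(V)\le1/2$, then*
$$OPT_\beta(V)=O_k\big(1+(q(V)/\beta)^{1/(k+1)}\big).$$

*Proof.* We may assume $q(V)>\beta$. Put $d=k+2$. The items larger than $1/d$ form two subgroups, which are covered by Lemma 6(a) and (1) with $\alpha=q(V)$.

Let $Z$ be the total load of the remaining items. Assign them independently and uniformly to $m$ bins. For each bin, consider the sum of $X_{i_1}\cdots X_{i_d}$ over ordered tuples of distinct items in it. If the bin overflows, this sum is at least $\prod_{j=0}^{d-1}(1-j/d)=d!/d^d$. Given the values $X_i$, the expected total of these sums is at most $Z^d/m^{d-1}$. No bin overflows unless $Z>1$. Hence for some assignment, the overflow probabilities of the bins add up to at most
$$\frac{d^d}{d!}\cdot\frac{\mathbb E[Z^d;\,Z>1]}{m^{d-1}}.$$
By Lemma 5, $\mathbb P(Z>2j)\le q(V)^j$, so the expectation is $O_k(q(V))$. As $d-1=k+1$, a value of $m$ of the stated order suffices. ∎

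## 6 Exact cost of tightening

Our goal is to split a set with $q(V)\le a_{r+1}$ into $r$ bins. Section 6.1 does this for fixed $r\ge3$ and small $\beta$. Section 6.2 does it for large $r$, and Section 6.3 joins the two cases.

### 6.1 Few bins

We bound overflow probabilities by edge weights in a graph. The weight $w(A)$ of a vertex set is the total weight of the edges inside it. The following stability version of the Bollobás–Scott theorem is proved in the appendix.

**Lemma 8.** *Let $r\ge2$, and let a graph have non-negative edge weights with total at most $\binom{r+1}2+\frac1{10}$. Then either its vertices can be partitioned into $r$ classes of weight at most 1, or some $r+1$ vertices are pairwise joined by edges of weight above 1.*

Pairs describe overflows well only among items of small total mass. The next lemma isolates such a set $T$, so that the remaining items, which we call *dust*, have much smaller tails once they are halved. The blocks in its proof follow the idea of linear grouping [2].

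**Lemma 9.** *For every $\epsilon\in(0,1)$ there is $\delta>0$ such that every set of Bernoulli items has a partition $V=T\cup D$ with $p(T)\le\epsilon$ and the following property. Let $D'$ contain each item of $D$ independently with probability $1/2$. Let $V'$ be $V$ with at most one item of $T$ removed. If $u\ge0$ and $g=\mathbb P(S(V')>u)\le\delta$, then*
$$\mathbb P(S(D')>u)\le\epsilon g,$$
*where the probability includes the choice of $D'$.*

*Proof.* Put $K=\lceil40/\epsilon\rceil$, $\eta=\epsilon/(2K+2)$ and $\tau=\epsilon^2/64$. Let $H$ consist of the items with $p_i>\eta$. Sort the others by non-increasing size, and cut off $K+1$ initial blocks, each of mass in $[\eta,2\eta]$. Let $T$ be their union; if the items run out earlier, put all of them in $T$. Then $p(T)\le\epsilon$.

Let $M$ be the rest of the sorted list, and let $s$ be its largest size ($s=0$ if $M$ is empty). Put $D=H\cup M$, $H'=H\cap D'$, $M'=M\cap D'$ and $T'=T\cap V'$. Call a real number $v$ *safe* if $v\ge Ks$ and $\mathbb P(S(M)>v)\le\tau$.

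*Safe thresholds.* We claim that for safe $v$,
$$\mathbb P(S(M')>v)\le\tfrac\epsilon2\,\mathbb P(S(M)>v).\tag{3}$$
We may assume $M\ne\emptyset$. Condition on item values with $v<S(M)\le1.6v$. Then $S(M')$ has mean at most $0.8v$ and variance at most $0.4v^2/K$. By Chebyshev's inequality, it exceeds $v$ with probability at most $10/K$. Moreover, Lemma 5 gives $\mathbb P(S(M)>1.6v)\le2\sqrt\tau\,\mathbb P(S(M)>v)$. Since $10/K+2\sqrt\tau\le\epsilon/2$, (3) follows.

*Unsafe thresholds.* If $M\ne\emptyset$, then $T'$ contains $K$ whole blocks, and each has an active item with probability at least $1-e^{-\eta}$. So in all cases $\mathbb P(S(T')\ge Ks)\ge(1-e^{-\eta})^K$. Therefore every unsafe $v$ satisfies
$$\mathbb P(S(T')+S(M)>v)\ge\theta:=\min\big(\tau,(1-e^{-\eta})^K\big).$$
Consequently, the event that $u-S(H)$ is unsafe has probability at most $g/\theta$. This event is increasing in the set of active items.

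We now use the *power inequality* (see [6, Theorem 2.38] and the appendix). It says that if every $p_i$ is replaced by $p_i^\kappa$, $\kappa\ge1$, then the probability $P$ of an increasing event becomes at most $P^\kappa$. Define $\kappa>1$ by $\eta^{\kappa-1}=1/2$, so that $p_i/2\le p_i^\kappa$ on $H$. Then $u-S(H')$ is unsafe with probability at most $(g/\theta)^\kappa$. This is at most $\epsilon g/2$ if $\delta$ is small enough.

Conditioning on $S(H')$ and applying (3), we obtain
$$\mathbb P(S(D')>u)\le\tfrac\epsilon2g+\tfrac\epsilon2\,\mathbb P(S(H')+S(M)>u)\le\epsilon g.\qquad∎$$

**Lemma 10.** *For every $r\ge3$ there is $\beta_r>0$ such that $\beta\le\beta_r$ and $q(V)\le a_{r+1}$ imply $OPT_\beta(V)\le r$.*

*Proof.* Implicit constants depend only on $r$. We choose $\epsilon$ small in terms of $r$, and then $\beta_r$ small in terms of both. Note that $q(V)\le\binom{r+1}2\beta$.

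Apply Lemma 9 with $\epsilon^2$, and order $T$ arbitrarily. For $i<j$ in $T$, let $T_{>j}$ be the set of items after $j$, and put
$$b_i=\mathbb P(S(D)>1-s_i),\qquad w_{ij}=p_ip_j\,\mathbb P\big(s_i+s_j+S(T_{>j})+S(D)>1\big).$$
Classify overflows by whether $T$ has no active item, exactly one, or a first pair $i<j$ of active items. Since $\prod_{i\in T}(1-p_i)\ge1-\epsilon^2$, we get
$$q(D)+\sum_{i\in T}p_ib_i+\sum_{i<j}w_{ij}\le\frac{q(V)}{1-\epsilon^2}.\tag{4}$$

*Boosters.* Borrowing a term from the theory of sharp thresholds [4], call $i\in T$ a *booster* if $b_i>\epsilon$. By (4), the boosters have mass $O(\beta/\epsilon)$. An overflow needs two active items, and $p(T)\le\epsilon^2$. So adding all boosters to a bin without dust raises its overflow probability by $O(\epsilon\beta)$.

*Halving the dust.* Let $T^*=\{i\in T:p_i\ge\rho/2,\ p_ib_i\ge\beta/2\}$. By (4), $|T^*|=O(1)$. For $i\in T^*$ we have
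$$\mathbb P(S(V-i)>1-s_i)\le q(V)/p_i=O(\rho).$$
Thus Lemma 9 applies to $V$ with $u=1$, and to each such $V-i$ with $u=1-s_i$. For a partition $D=D_1\cup D_2$, write $b_{ia}=\mathbb P(S(D_a)>1-s_i)$. By averaging, we can fix a partition with
$$q(D_1)+q(D_2)+\sum_{i\in T^*}p_i(b_{i1}+b_{i2})=O(\epsilon^2\beta).\tag{5}$$

*The graph.* Its vertices are the items of $T$ other than the boosters, together with two vertices $D_1$ and $D_2$. Two items are joined with weight $w_{ij}$. Item $i$ is joined to $D_a$ with weight $p_ib_{ia}$. The edge $D_1D_2$ has weight
$$q(D)+\sum_ip_i\max(0,\,b_i-b_{i1}-b_{i2}),$$
where the sum is over the item vertices.

The classification used for (4), applied to the items in a vertex set $A$, gives
$$q(A)\le w(A)+q(D_1)+q(D_2)\le w(A)+O(\epsilon^2\beta).\tag{6}$$
By independence, each item vertex has $b_{i1}+b_{i2}\le b_i+b_{i1}b_{i2}\le(1+\epsilon)b_i$. By (4), the total weight is therefore at most $\big(\binom{r+1}2+O(\epsilon)\big)\beta$. So Lemma 8 applies, with weights measured in units of $\beta'=(1-\sqrt\epsilon)\beta>\beta/2$.

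*Case 1: there are $r$ classes of weight at most $\beta'$.* As $r\ge3$, some class contains neither $D_1$ nor $D_2$. Add the boosters to it. By (6), every bin overflows with probability at most $\beta'+O(\epsilon\beta)\le\beta$.

*Case 2: there is a clique on $r+1$ vertices with all weights above $\beta'$.* It contains at least two items, and the product of their probabilities exceeds $\beta/2$. So it contains an item $i$ with $p_i\ge\rho/2$. If it also contained some $D_a$, then $p_ib_i\ge p_ib_{ia}>\beta/2$. This would put $i$ in $T^*$ and contradict (5).

Hence the clique consists of $r+1$ items. By Lemma 2, two of them do not conflict. Give this pair one bin, and give the other $r-1\ge2$ clique items one bin each. Add all vertices outside the clique to the first of these $r-1$ bins, and the boosters to the second. The edges not inside the clique weigh at most $\beta'/10$ in total, so all bins are $\beta$-viable. ∎

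### 6.2 Many bins

For large $r$ we show that a difficult instance consists mostly of large items with probability close to $\rho$. The other items then fit into the bins of these large items.

**Lemma 11.** *There is an absolute constant $r_0$ such that $R(\alpha,\beta)\le N$ whenever $N\ge r_0$.*

*Proof.* Let $r=N$ and $q(V)\le\alpha\le a_{r+1}$. Asymptotic notation refers to $r\to\infty$, with absolute constants. By (2), $\rho=O(1/r)$. Put $\ell=\ln\frac1{1-\rho}$ and $\omega=\frac\rho{1-\rho}=e^\ell-1$. Both equal $\rho(1+O(1/r))$, and $0\le\omega-\ell\le\ell\omega$.

Give item $i$ the *score* $z_i=\min\big(1,\frac1\ell\ln\frac1{1-p_i}\big)$, and let $z(A)$ be the total score of $A$. Let $B$ be the set of items larger than $1/2$, let $M=V\setminus B$, and put $y=r+1-z(B)$. Call an item *heavy* if it is in $B$ and $p_i>\rho$.

*An inequality for $M$.* We claim that $y\ge0$, and that for any set $E$ of heavy items with sizes at least $1-u$,
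$$\Delta:=q(M)+|E|\,\omega\,\mathbb P(S(M)>u)\le y(r+1)\ell\omega.\tag{7}$$
Lower the probabilities of the heavy items to $\rho$. Now $B$ has no active item with probability $e^{-\ell z(B)}$. The odds of $i\in B$ being active are $e^{\ell z_i}-1\le z_i\omega$. A bin that does not overflow has at most one active item of $B$. If there is none, it needs $S(M)\le1$; if there is one in $E$, it needs $S(M)\le u$. Hence
$$e^{-\ell(r+1)}(1+(r+1)\omega)=1-a_{r+1}\le e^{-\ell z(B)}\big(1+z(B)\omega-\Delta\big).$$
Using $e^{-\ell y}\ge1-\ell y$, we get $0\le\Delta\le y\big((r+1)\ell\omega-(\omega-\ell)\big)$. The last factor is positive, which proves both claims. In particular, $q(M)=O(yr\beta)$.

*Step 1: packing the groups separately.* Let $h$ be the number of heavy items, and put $x=z(B)-h$. The other items of $B$ have mass at most $\ell x$, so by Lemma 6(b) they fit into $0.9x+1$ bins. Give each heavy item a bin, and pack $M$ by Lemma 7. This uses at most
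$$r-y-0.1x+O\big(1+(yr)^{1/3}\big)$$
bins. If this is at most $r$, we are done. Otherwise
$$y=O(\sqrt r),\qquad x=O(\sqrt r),\qquad h=r-O(\sqrt r),$$
and we construct a different packing.

*Step 2: choosing hosts.* Suppose that $h'$ heavy items have $p_i>1.01\rho$. Lower their probabilities to $1.01\rho$, and those of the other heavy items to $\rho$. Lemma 4(b) and (2) give $(h+0.01h')\rho\le(r+1)\ell+1.01\rho$. So $h'=O(\sqrt r)$.

Set aside the $\lceil r^{0.9}\rceil$ heavy items of smallest size. Those among them with $p_i\le1.01\rho$ are the *hosts*. Let $E$ consist of the heavy items not set aside, and let $1-u$ be the smallest size in $E$. Every host has size at most $1-u$. Since $|E|=(1-o(1))r$, (7) gives
$$\mathbb P(S(M)>u)\le(1+o(1))\,y\ell=O(\sqrt r\,\rho)=o(1).\tag{8}$$

Let $M^+$ be the set of items of $M$ larger than $u$. One active item of $M^+$ makes $S(M)>u$. Hence $\ell z(M^+)\le-\ln\mathbb P(S(M)\le u)\le1.01y\ell$, that is,
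$$z(B)+z(M^+)/1.01\le r+1.\tag{9}$$
In particular, the non-heavy items of $B\cup M^+$ have total score $O(\sqrt r)$.

*Step 3: items of high score.* There are at most $r+O(\sqrt r)$ items in $B\cup M^+$ with score at least $0.9$. Put each in its own bin. While more than $r$ bins are in use, merge two single-item bins whose items do not conflict.

Suppose that this process gets stuck with at least $r+1$ bins. The single items then conflict pairwise, so by Lemma 2 at least one merge has occurred. At most one single item lies in $M^+$, and at most one has $p_i\le\rho$. All other single items are heavy and contribute 1 to the left side of (9). Every item in this step contributes at least $0.89$, so a merged pair contributes at least $1.78$. The left side of (9) is thus at least $r+1+0.78-0.22$, a contradiction.

So the process ends with at most $r$ bins, after $O(\sqrt r)$ merges. At least $r^{0.9}-O(\sqrt r)$ hosts are still alone.

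*Step 4: the remaining items.* Group the rest of $B\cup M^+$ into $O(\sqrt r)$ bundles, each being a single item or having total score at most $1/2$. A host together with one bundle overflows with probability at most
$$\max\big(1.01\rho\cdot0.9\ell,\ \ 1.01\rho\ell/2+\ell^2/8\big)<\beta.$$

The items of $M\setminus M^+$ have size at most $u$. If there are any, apply Theorem 1 with capacity $u$. By (8), they split into $m=O(\sqrt r)$ sets $A_j$ with $\mathbb P(S(A_j)>u)\le\rho/3$. By independence,
$$\sum_jq(A_j)\le-\ln(1-q(M))=O(r^{3/2}\beta).$$
Use Lemma 7 to split each $A_j$ into $(\beta/2)$-viable bundles. By Hölder's inequality, their total number is $O(m+m^{2/3}r^{1/2})=O(r^{5/6})$. A host together with one such bundle overflows with probability at most $\beta/2+1.01\rho^2/3<\beta$.

For large $r$ there are more lone hosts than bundles. Give each bundle its own host. ∎

### 6.3 The formula

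**Theorem 2.** *There is an absolute constant $\beta_0>0$ such that, for independent Bernoulli items of size at most 1, all $\beta\le\beta_0$ and all $\alpha\in(\beta,1/2]$,*
$$R(\alpha,\beta)=\begin{cases}2&\text{if }\alpha\le2\beta-\beta^2,\\ \max(3,N)&\text{otherwise.}\end{cases}$$

*Proof.* Lemma 1 gives the lower bounds. If $\alpha\le2\beta-\beta^2$, then $L\le2$ and Lemma 3 applies. Otherwise put $r=\max(3,N)$, so that $\alpha\le a_{r+1}$. We may assume $r_0\ge4$, and we take $\beta_0=\min_{3\le j<r_0}\beta_j$. The upper bound follows from Lemma 10 if $r<r_0$, and from Lemma 11 if $r\ge r_0$. ∎

For fixed $n\ge3$ we have $a_n<\binom n2\beta$, and $a_n/\beta\to\binom n2$ as $\beta\to0$. This gives:

**Corollary 1.** *For every fixed $t\ge3$ and all sufficiently small $\alpha$,*
$$R(\alpha,\alpha/t)=\max\Big\{n:\binom n2\le t\Big\}=\Big\lfloor\frac{1+\sqrt{8t+1}}2\Big\rfloor .$$
*In particular, $R(\alpha,\alpha/10)=5$ and $R(\alpha,\alpha/100)=14$ for all sufficiently small $\alpha$.*

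For $\beta=\alpha/10$ and any $\alpha\le0.1$, we have $10<L<10.5$. Lemmas 1 and 3 then give $5\le R\le11$, while Theorem 1 gives $R^*=20$.

## 7 Dependence on the maximal item size

The instances of Lemma 1 use items larger than half of a bin. Without such items, reliability is cheaper.

**Theorem 3.** *For every $k\ge2$ and $0<\beta<\alpha\le1/2$,*
$$\frac{\lambda_k(\alpha)}{\lambda_k(\beta)}\le R_k(\alpha,\beta)\le\frac{\lambda_k(\alpha)}{\lambda_k(\beta)}+O_k\big((\alpha/\beta)^{1/(k+2)}\big).$$
*The main term is $\Theta_k\big((\alpha/\beta)^{1/(k+1)}\big)$.*

*Proof.* For the upper bound, pack the items larger than $1/(k+1)$ by Lemma 6(a). Pack the others by Lemma 7, with $k+1$ in place of $k$.

For the lower bound, take $n$ items $\mathrm{Ber}(p,1/k)$ with $p=1-e^{-\lambda_k(\alpha)/n}$. They form an $\alpha$-viable set by Lemma 4(a). By Lemma 4(b), they need at least $np/(\lambda_k(\beta)+kp)$ bins at level $\beta$. Let $n\to\infty$. The order of the main term follows from (1). ∎

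Thus for $k\ge2$, the ratio of RPAP's Poisson rates is the true cost of tightening, up to a factor $1+o(1)$ as $\alpha/\beta\to\infty$. For $k=1$ it underestimates the cost. Indeed, Theorem 2 together with (1) and (2) gives $R\sim\sqrt2\,\lambda_1(\alpha)/\lambda_1(\beta)$ in the same limit.

## 8 Conclusions

We determined the exact worst-case cost of tightening the overflow probability from $\alpha\le1/2$ to a sufficiently small $\beta$, for independent Bernoulli items. Identical full-size items are the worst instance, except in the range $2\beta-\beta^2<\alpha\le a_3$. There, one large item and many small ones force a third bin. The cost grows as the square root of $\alpha/\beta$, more slowly for items of size at most $1/2$, and linearly for arbitrary distributions. We do not know whether the assumption $\beta\le\beta_0$ can be removed from Theorem 2.

## References

1. Bollobás, B., Scott, A.D.: Judicious partitions of graphs. Period. Math. Hungar. 26(2), 125–137 (1993)
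2. Fernandez de la Vega, W., Lueker, G.S.: Bin packing can be solved within $1+\epsilon$ in linear time. Combinatorica 1, 349–355 (1981)
3. Finner, H.: A generalization of Hölder's inequality and some probability inequalities. Ann. Probab. 20(4), 1893–1901 (1992)
4. Friedgut, E.: Sharp thresholds of graph properties, and the $k$-SAT problem (with an appendix by J. Bourgain). J. Amer. Math. Soc. 12, 1017–1054 (1999)
5. Goel, A., Indyk, P.: Stochastic load balancing and related problems. In: FOCS (1999)
6. Grimmett, G.: Percolation, 2nd edn. Springer (1999)
7. Hoffmann-Jørgensen, J.: Sums of independent Banach space valued random variables. Studia Math. 52, 159–186 (1974)
8. Kanas, T., Rzadca, K.: A Poisson-based approximation algorithm for stochastic bin packing of Bernoulli items. arXiv:2308.13512 (2023)
9. Kleinberg, J., Rabani, Y., Tardos, É.: Allocating bandwidth for bursty connections. SIAM J. Comput. 30(1), 191–217 (2000)
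10. Li, J., Yuan, W.: Stochastic combinatorial optimization via Poisson approximation. In: STOC (2013). arXiv:1211.1149

## Appendix

**Proof of Lemma 5.** Reveal the summands in any fixed order until their sum first exceeds some $v\ge0$. The revealed sum is then at most $v+s$. The unrevealed sum exceeds $u$ with conditional probability at most $\gamma$. Hence $\mathbb P(Z>v+s+u)\le\gamma\,\mathbb P(Z>v)$, and the first bound follows by induction.

For the second bound, let $Z_1$ be the longest initial partial sum with $\mathbb P(Z_1>u/2)\le\sqrt\gamma$, and put $Z_2=Z-Z_1$. If $Z_2$ has a first summand $X$, then $\mathbb P(Z_1+X>u/2)>\sqrt\gamma$. By independence, $\mathbb P(Z_2-X>u/2)\le\sqrt\gamma$. In all cases, $\mathbb P(Z_a>u/2+s)\le\sqrt\gamma$ for $a=1,2$.

If $Z>\frac32u+2s$, then some $Z_a$ exceeds $v=u/2+s$. Apply the stopping argument with the summands of $Z_a$ revealed first. Each of the two values of $a$ contributes probability at most $\sqrt\gamma\cdot\gamma$. ∎

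**Proof of Lemma 8.** Write $w(X,Y)$ for the weight between two sets, and put $c=1/10$. Call a partition *good* if all its classes have weight at most 1.

*Removing one class.* We start with the standard local argument for judicious partitions. Suppose that a graph $G$ has no good $r$-partition, where $r\ge2$. Take a partition $V_1,\dots,V_r$ that minimizes $\sum_jw(V_j)$, with $w(V_1)>1$. By minimality, every vertex of $V_1$ sends at least as much weight to each $V_j$ as to $V_1$.

Let $U\subseteq V_1$ be an inclusion-minimal set with $w(U)>1$. Let $v$ have the least weighted degree inside $U$, and put $A=U-v$. Then $w(A)\le1$, and the edges meeting $A$ weigh at least
$$w(U)\Big(1+2(r-1)\Big(1-\frac1{|U|}\Big)\Big).$$
This exceeds $r$, and it exceeds $r+1/3$ if $|U|\ge3$.

The graph $G-A$ has no good $(r-1)$-partition. Induction from the trivial case $r=1$ now shows that every graph without a good $r$-partition has weight above $\binom{r+1}2$. This is the Bollobás–Scott bound.

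Assume in addition that $G$ has weight at most $\binom{r+1}2+c$. Since $G-A$ has weight above $\binom r2$, we must have $|U|=2$. Write $U=\{a,v\}$ and $A=\{a\}$. We find the clique by induction on $r$.

*Basis, $r=2$.* Let $O$ be the set of all other vertices. For $P\subseteq O$, put $x(P)=w(a,P)$ and $y(P)=w(v,P)$. The edge $av$ has weight above 1, so the choice of $V_1,V_2$ gives $x(O),y(O)>1$. Consequently $x(O)+w(O)<1+c$ and $y(O)+w(O)<1+c$.

No set $P$ has both $x(P)\ge c$ and $y(O\setminus P)\ge c$, since $P+v$ and $(O\setminus P)+a$ would form a good partition. Suppose that every vertex of $O$ had both $x$ and $y$ below $c$. Grow a set one vertex at a time until $x$ or $y$ reaches $c$. On its complement both exceed $1-2c$, so this set or its complement would be such a $P$.

So, by symmetry, some vertex $z$ has $x(z)\ge c$. Then $y(O-z)<c$, hence $y(z)>c$, and hence $x(O-z)<c$. If $x(z)\le1$, then $\{a,z\}$ and its complement form a good partition. Thus $x(z)>1$, and likewise $y(z)>1$. The required clique is $\{a,v,z\}$.

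*Inductive step, $r\ge3$.* The graph $G-a$ has weight below $\binom r2+c$ and no good $(r-1)$-partition. So it contains a clique $Q$ on $r$ vertices with all weights above 1, and its other edges weigh less than $c$ in total.

Suppose that $w(a,z)\le1$ for some $z\in Q$. Take the class $\{a,z\}$ and the $r-1$ singletons of $Q-z$, and add all remaining vertices to one of these singletons. This is a good partition, a contradiction. Hence $Q+a$ is the required clique. ∎

**Proof of the power inequality.** We use induction on the number of items. Let $x\ge y$ be the probabilities of the event given that the last item is active or idle, respectively, and let $p$ be the probability of that item. It suffices to show that
$$p^\kappa x^\kappa+(1-p^\kappa)y^\kappa\le(px+(1-p)y)^\kappa .$$
This says that the increment of $t\mapsto t^\kappa$ over $[py,px]$ is at most its increment over $[y,\,y+p(x-y)]$. The two intervals have equal length and $py\le y$, so it follows from convexity. ∎
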